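# Nonlinear Reward-Relevance Filtering in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in which $k$ unknown coordinates of a $d$-dimensional state determine the reward and their own transitions. The other coordinates are distractors, driven arbitrarily by the previous state and action. For linear rewards, thresholded lasso finds the relevant coordinates. For nonlinear rewards the problem contains junta learning, for which every known algorithm takes time $d^{\Omega(k)}$. We show that the exponent of $d$ can be bounded independently of $k$, in terms of the *inertia* of the system. Suppose the relevant component stays unchanged for one step with probability at least $\eta$. If $\eta>1/2$, then under a signal-strength condition we recover the relevant coordinates and a near-optimal policy from $O(\log d)$ episodes in time $\tilde O(d^2)$, for every fixed $k$. For general $\eta$ the time is $d^{O(\log(2/\eta))}$, and this exponent is optimal up to a constant factor for statistical query algorithms. The relevant coordinates may move simultaneously and in arbitrarily correlated ways.

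## 1 Introduction

Logged states often contain many variables that do not matter for decisions. Zhou (2024) models this with a small reward-relevant component that drives a large irrelevant one, as a boat drives its ripples. The full transition is dense, but the optimal policy is sparse. Her method recovers the sparse component from the rewards by thresholded lasso and then runs fitted-Q-iteration on it. Its efficiency comes from linearity.

Without linearity, the obstacle is computational. A reward can depend on $k$ coordinates and be independent of every proper subset of them. Finding such coordinates from independent uniform examples is the junta problem, where the best known exponent is about $0.6k$ (Mossel et al., 2004; Valiant, 2015). Existing guarantees for nonlinear filtering accordingly enumerate subsets of coordinates or assume a supervised learning oracle.

We show that this search can be avoided when the relevant component sometimes rests. Let $\eta$ be a lower bound on the probability that it is unchanged over one step. The learner is not told when rests occur, and the distractors may keep moving during them. Our contributions are as follows.

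1. If $\eta>1/2$, nonlinear filtering takes time quadratic in $d$ up to logarithms, whatever $k$ is. The number of episodes is logarithmic in $d$ and polynomial in the size of the relevant component.
2. For every $\eta$, the exponent of $d$ is $O(\log(2/\eta))$. An exponent of $o(\log(1/\eta))$ is impossible for statistical query algorithms, and for general algorithms it would break the junta barrier.
3. The conclusion fails, in the same sense, without Zhou's blockwise independence assumption or without our signal-strength condition.

The proof rests on a dichotomy. Either changes in the reward expose a few relevant coordinates, or the relevant coordinates expose *each other*, because they rest together in a way that distractors cannot explain. In the second case we merge them and repeat.

## 2 Preliminaries

We consider a time-homogeneous Markov decision process with horizon $T\ge2$, states $s\in\Sigma^d$ and actions $a\in\mathcal A$, where $\Sigma$ and $\mathcal A$ are finite. Rewards lie in $[0,1]$. Given the state-action trajectory, they are independent, with means $R(s_t,a_t)$ and a common unknown variance $\sigma^2$. This covers noiseless rewards, additive noise and symmetric label flips. We write $V^\pi$ for the expected total reward of $\pi$ and $V^*$ for its maximum.

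The data are independent episodes from an unknown behavior policy. It may depend on the time and on all coordinates, and it satisfies $\pi_b(a\mid s)\ge\alpha>0$.

**Windows and motion.** From each episode we take one *window* $(s,a,r,s',a',r')$, consisting of steps $t$ and $t+1$ for a uniformly random $t<T$. Unless marked otherwise, $\mathbb P$ and $\mathbb E$ refer to a window.

The *motion vector* $c\in\{0,1\}^d$ has entries $c_i=\mathbf 1\{s_i'\ne s_i\}$. For $K\subseteq[d]$, superscripts such as $s^K$ and $c^K$ denote subvectors. The scalar $c_K=\max_{i\in K}c_i$ indicates that $K$ moved, with $c_\emptyset=0$. For a family $J$ of sets, $c[J]=\prod_{K\in J}c_K$, and the empty product is $1$.

**Statistical queries.** A statistical query algorithm with tolerance $\zeta$ accesses the data only by requesting means of $[-1,1]$-valued functions of an episode. Each answer may be wrong by up to $\zeta$.

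## 3 Related work

**Filtering in reinforcement learning.** Our decomposition, and the plan of recovering it from rewards, are due to Zhou (2024). Hao et al. (2021) and Efroni et al. (2022a) also give efficient sparse methods for linear models. Dietterich et al. (2018) study a related exogenous decomposition.

Among nonlinear results, the closest is Efroni et al. (2022b). They obtain $\log d$ sample complexity by enumerating subsets of up to $k$ coordinates. Their setting is online and needs neither inertia nor signal strength, but their distractors cannot respond to the action or the relevant state. Efroni et al. (2022c) use a classification oracle and near-deterministic latent dynamics. Liu et al. (2026) use interventions to find controllable coordinates.

**Learning from dynamics.** Temporal correlation is known to bypass the parity barrier in specific processes. Bshouty et al. (2005) treat random walks and independent resampling on the hypercube. Kanade and Mossel (2015) and Gaitonde et al. (2025) treat Glauber dynamics. We take from this literature the idea of comparing consecutive labels. These results rely on single-site updates or on independence across coordinates, and we assume neither.

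**Techniques.** Our intermediate problem resembles reliable learning of conjunctions. There, distribution-free polynomial methods have an exponent that grows like the square root of the conjunction's length (Kanade and Thaler, 2014). The individual tools we use are known:

- the potential arguments follow boosting-based regularity lemmas (Trevisan et al., 2009);
- building a short candidate list and then pruning it follows Bresler (2015);
- our contraction step is a form of random separation (Cai et al., 2006);
- the polynomial in Lemma 5 is a standard construction from approximate inclusion-exclusion (Kahn et al., 1996).

**Our work.** To our knowledge, no earlier algorithm has an exponent independent of $k$ for arbitrary nonlinear rewards, arbitrary simultaneous moves and dependent distractors. The new ingredients are the dichotomy in Lemma 1 and the merging procedure that uses it.

## 4 Structure

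Let $\rho\subseteq[d]$ be the unknown relevant set, with $|\rho|\le k$, and let $\rho_c$ be its complement. The first two assumptions are those of Zhou (2024).

**Assumption 1 (Reward-relevant decomposition).** The mean reward $R(s,a)$ and the law of $s'^\rho$ given $(s,a)$ depend only on $(s^\rho,a)$.

**Assumption 2 (Blockwise independence).** Given $(s,a)$, the blocks $s'^\rho$ and $s'^{\rho_c}$ are independent.

We replace linearity, the restricted eigenvalue condition and the beta-min condition by the following.

**Assumption 3 (Inertia).** For every $(s,a)$, $\ \mathbb P(s'^\rho=s^\rho\mid s,a)\ge\eta>0$.

**Assumption 4 (Signal strength).** For every $j\in\rho$,
$$\mathbb E\big[(R(s',a)-R(s,a))^2\,\mathbf 1\{c_{\rho\setminus\{j\}}=0\}\big]\ge\beta>0 .$$

The learner knows the bounds $k,\eta,\alpha,\beta$.

**Interpreting Assumptions 3 and 4.** Inertia constrains one entry in each row of the relevant transition matrix. The remaining mass is arbitrary. Assumption 4 asks that each relevant coordinate occasionally change the reward on its own. Such steps may be rare, and they are not labeled. For $T\ge3$, it holds with some $\beta$ independent of $d$ whenever the relevant transition matrix is positive and $R$ depends on every coordinate of $\rho$.

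### 4.1 Implications for decisions

By backward induction, the optimal $q$ functions depend only on $(s^\rho,a)$. This is Proposition 1 of Zhou (2024), whose proof does not use linearity. It therefore suffices to find $\rho$.

Define
$$G=\mathbf 1\{a'=a\}\big((r'-r)^2-2\sigma^2\big),\qquad g=\mathbb E[G\mid c].$$

**Proposition 1 (Motion and reward changes).** Under Assumptions 1–3:

1. $\mathbb P(c_\rho=0\mid c^{\rho_c})\ge\eta$;
2. $0\le g\le1$, and $g=0$ when $c_\rho=0$.

Under Assumption 4 as well, $\mathbb E[g(1-c_U)]\ge\alpha\beta$ for every $U\subsetneq\rho$.

Once a short list of candidates is available, regression can choose among them. Let $\mathcal E(U)=\min_f\mathbb E\,(r'-f(s'^U,a'))^2$.

**Proposition 2 (Risk gap).** Under Assumptions 1–4, $\mathcal E(U)=\sigma^2$ if $\rho\subseteq U$. Otherwise $\mathcal E(U)\ge\sigma^2+\Delta$, where $\Delta=\eta\alpha\beta/4$.

## 5 Method

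The filter maintains a set $U$ of accepted coordinates and a partition of the remaining coordinates into *clusters*. It looks only at windows in which $U$ rests. Each phase proposes links between clusters, or between a cluster and a vertex $\star$ that represents the reward. It then contracts a random subset of the links.

The parameters are set in Definition 1. Each round of empirical means $\hat{\mathbb E}$ uses its own fresh batch of windows.

**Algorithm 1: One run of the motion filter**

Draw $\hat\sigma^2$ uniformly from $[0,1/4]$, and define $\hat G$ as $G$ with $\hat\sigma^2$ in place of $\sigma^2$. Start with $U=\emptyset$ and singleton clusters, and record $U$. Repeat the following phase $k$ times.

1. **Restrict.** Put $I=1-c_U$ and $\hat g=\hat{\mathbb E}[I\hat G]$.

2. **Reweight.** Start with the constant function $\phi=\log\kappa$, and write $w=e^\phi/(1+e^\phi)$. Repeat at most $M_1$ times:
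   - Compute $\hat v_J=\hat{\mathbb E}[I(\hat G-w)c[J]]$ for every family $J$ of at most $D$ clusters, including the empty family.
   - If all $|\hat v_J|\le\tau\hat g/8$, leave the loop. Otherwise take $J$ maximizing $|\hat v_J|$ and add $(\tau/25)\operatorname{sign}(\hat v_J)\,c[J]$ to $\phi$.

   Link $\star$ to every cluster used in $\phi$.

3. **Decorrelate.** Give each cluster $K$ a predictor $h_K=0$ and a list $\mathcal L(K)=\{K\}$. Write $z_K=c_K-h_K$ and $z[J]=\prod_{K\in J}z_K$. Repeat $M_2$ times:
   - Compute $\hat u_J=\hat{\mathbb E}[Iw\,z[J]]$ for every family $J$ of exactly $D$ clusters.
   - Call $J$ *active* if $|\hat u_J|>\tau\hat g/2$ and no member of $J$ is on the list of another member. Greedily choose a maximal collection of pairwise disjoint active families.
   - For each chosen $J$, update all $K\in J$ simultaneously:
   $$h_K\leftarrow\operatorname{clip}_{[0,1]}\Big(h_K+\tfrac\tau3\operatorname{sign}(\hat u_J)\,z[J\setminus\{K\}]\Big),\qquad \mathcal L(K)\leftarrow\bigcup_{K'\in J}\mathcal L(K').$$

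   Link each cluster to the other clusters on its list.

4. **Contract.** Keep each link independently with probability $1/((k+1)B)$. Move the clusters connected to $\star$ into $U$, and merge each other connected component into one cluster. Discard the links. Record $U$ if $|U|\le k$.

**Algorithm 2: Motion-filtered fitted-Q-iteration**

1. Perform $M$ runs of Algorithm 1, with independent coins and shared batches.
2. On fresh windows, compute the empirical least-squares risk $\hat{\mathcal E}(U)$ of each recorded set. Let $\hat\rho$ be a smallest recorded set whose risk is within $\Delta/2$ of the minimum.
3. Put $\hat q_{T+1}=0$. For $t=T,\dots,1$, take $n_0$ fresh episodes. Let $\hat q_t$ be the average of $r_t+\max_a\hat q_{t+1}(s_{t+1}^{\hat\rho},a)$ within each cell of $(s_t^{\hat\rho},a_t)$, with value $0$ on empty cells. Return the greedy policy $\hat\pi$.

**Why not simply screen coordinates against reward changes?** Let $k\ge4$ be even, and let the reward be the parity of $k$ uniform bits. At each step, one random bit flips with probability $0.1$, all bits flip with probability $0.9/k$, and otherwise the block rests. Then $\eta>1/2$.

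Each bit moves with probability $1/k$ whether or not the reward changes, so screening single coordinates finds nothing. But the joint flips that cancel this signal also correlate the relevant bits with each other. Step 3 detects such correlation. Its predictors are needed because distractors can also be correlated with the relevant bits, through the previous state.

## 6 Analysis

We first bound the cost of producing a list that contains $\rho$. We then bound the policy value and show that the exponent has the right order. Proofs are in Appendix B.

### 6.1 Problem-dependent constants

**Definition 1.** The order $D$ and threshold $\tau$ are chosen in one of two ways.

- **Quadratic case**, available if $\eta>1/2$: $\ D=2$ and $\tau=(2\eta-1)/(4k^2)$.
- **General case**: $\ D=4b\lceil\log(5/\eta)\rceil$ and $\tau=\eta/(4W)$. Here $b$ is the absolute constant of Lemma 5, and
$$W=\sum_{j\le D}2^j\binom kj\le\min\{3^k,(3k)^D\}.$$

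Given a signal level $\kappa\in(0,1]$ and $\delta\in(0,1/2)$, put
$$\zeta=\frac{\tau\kappa}{100},\qquad M_1=\Big\lceil\frac{500\log(e/\kappa)}{\tau^2}\Big\rceil+1,\qquad M_2=\Big\lfloor\frac{9k}{\tau^2}\Big\rfloor+1,$$
$$B=2D^{M_2}+DM_1,\qquad M=\big\lceil\zeta^{-1}(6kB)^k\log(3/\delta)\big\rceil .$$
None of these depends on $d$.

### 6.2 Support recovery and policy value

All polynomials below have absolute degrees and coefficients.

**Theorem 1 (List recovery).** Suppose Assumptions 1–3 hold. The $M$ runs of Algorithm 1 can be carried out with
$$\operatorname{poly}(k,1/\tau,1/\kappa)\,\log(d/\delta)$$
windows and
$$e^{\operatorname{poly}(k,1/\tau)}\,\operatorname{poly}\big(1/\kappa,\log(d/\delta)\big)\;d^{D}$$
arithmetic operations. With probability at least $1-2\delta/3$, they record a set $U\subseteq\rho$ with $\mathbb E[g(1-c_U)]<\kappa$. If Assumption 4 holds and $\kappa=\alpha\beta$, this set is $\rho$.

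Let $S=|\Sigma|^k|\mathcal A|$. Let $\mu_t$ be the law of $(s_t^\rho,a_t)$ in the data. Let $C$ be such that, for every $t$ and every policy reading only $s^\rho$, the law of $(s_t^\rho,a_t)$ is at most $C\mu_t$. No coverage of the distractors is required.

**Theorem 2 (Offline reinforcement learning).** Suppose Assumptions 1–4 hold. Run Algorithm 2 with $\kappa=\alpha\beta$ and $n_0=\lceil8CT^4S/\varepsilon^2\rceil$. It uses
$$n=\operatorname{poly}(k,S,1/\tau,1/\kappa)\,\log(d/\delta)+Tn_0$$
episodes and $e^{\operatorname{poly}(k,1/\tau)}\operatorname{poly}(n)\,d^D$ operations. It satisfies
$$\Pr(\hat\rho=\rho)\ge1-\delta,\qquad \mathbb E\big[V^*-V^{\hat\pi}\mid\hat\rho=\rho\big]\le\varepsilon .$$

For fixed $\eta>1/2$ the running time is $2^{\operatorname{poly}(k)}\operatorname{poly}(n)\,d^2$. For any fixed $\eta>0$ it is $2^{\operatorname{poly}(k)}\operatorname{poly}(n)\,d^{O(\log(2/\eta))}$. The exponent of $d$ does not depend on the sparsity, the signal strength or the accuracy.

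### 6.3 Optimality of the exponent

Let $f:\{\pm1\}^d\to\{\pm1\}$ depend on exactly $m\ge1$ coordinates. Define a process $\mathcal M_{f,\lambda}$ with $T=2$, actions $\pm1$, uniform behavior and reward $(1+af(s))/2$. The first state is uniform. With probability $\lambda$ the whole state is repeated, and otherwise it is redrawn uniformly.

**Theorem 3 (Lower bounds).** These processes have $k=m$, $\alpha=1/2$ and $C=2$.

- For $\lambda=0$, Assumptions 1–4 hold with $\eta=2^{-m}$ and $\beta=4^{-m}$.
- For $\lambda=3/4$, Assumptions 1, 3 and 4 hold with $\eta=3/4$ and $\beta=4^{-m-1}$.
- For $\lambda=1$, Assumptions 1–3 hold with $\eta=1$.

In each case the following hold.

1. An episode can be simulated from two uniform labeled examples of $f$. The first decision rule of an $\varepsilon$-optimal policy predicts $f$ with error at most $2\varepsilon$.
2. Let $f$ be a uniformly random parity on $m$ coordinates. There is a valid oracle against which any algorithm making $Q$ statistical queries of tolerance $\zeta$ returns a $1/8$-optimal policy with probability at most $(3Q/\zeta^2+4)/\binom dm$. If it instead returns a list of $L$ sets, the list contains $\rho$ with probability at most $(3Q/\zeta^2+L)/\binom dm$.

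The motion filter is a statistical query algorithm whose tolerance and list size do not depend on $d$. Take $m=\lfloor\log_2(1/\eta)\rfloor$ in the first case. For $2^{-k}\le\eta\le1/2$, the optimal exponent among such algorithms is then $\Theta(\log(1/\eta))$. The other two cases show that it is at least $k$ if Assumption 2 or Assumption 4 is dropped.

## Appendix A. Further discussion

**Scope.** The proof of Theorem 1 uses the model only through Proposition 1. It therefore also covers continuous coordinates and distractors that depend on the whole state-action history, provided that proposition holds. Finiteness of $\Sigma$ is used only in the regressions of Algorithm 2.

**Limitations.** These are complexity results, and we report no experiments. The factor depending on $k$ and the constant $b$ are large and have not been optimized. The common reward variance is needed to make $g$ vanish during rests. As in Zhou (2024), every relevant coordinate must affect the reward directly.

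## Appendix B. Proofs

### B.1 Proofs of characterization

**Proof of Proposition 1.** By Assumptions 2 and 3, $\mathbb P(c_\rho=0\mid s,a,s'^{\rho_c})\ge\eta$. The vector $c^{\rho_c}$ is a function of the conditioning variables, which gives the first claim.

Given the states and actions, $G$ has mean
$$\mathbf 1\{a'=a\}\,(R(s',a)-R(s,a))^2 .$$
This lies in $[0,1]$, and it vanishes when $c_\rho=0$ by Assumption 1.

Finally, let $U\subsetneq\rho$ and $j\in\rho\setminus U$. The event $c_{\rho\setminus\{j\}}=0$ implies $c_U=0$, and $\mathbb P(a'=a\mid s,a,s')\ge\alpha$. Assumption 4 gives the last claim. ∎

**Proof of Proposition 2.** The risk of $f$ is $\sigma^2+\mathbb E\,(R(s',a')-f(s'^U,a'))^2$. This settles the case $\rho\subseteq U$.

Otherwise fix $j\in\rho\setminus U$ and any $f$. For a state $u$, put $e(u)=R(u,a)-f(u^U,a)$. The excess risk is at least $\alpha\,\mathbb E\,e(s')^2$.

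Let $\tilde s$ have relevant part $s^\rho$ and distractor part $s'^{\rho_c}$. Given $(s,a,s'^{\rho_c})$, we have $s'=\tilde s$ with probability at least $\eta$. Hence $\mathbb E\,e(s')^2\ge\eta\,\mathbb E\,e(\tilde s)^2$.

When $c_{\rho\setminus\{j\}}=0$, we have $s'^U=\tilde s^U$, so $R(s',a)-R(s,a)=e(s')-e(\tilde s)$. Therefore
$$\beta\le2\,\mathbb E\,e(s')^2+2\,\mathbb E\,e(\tilde s)^2\le\frac4\eta\,\mathbb E\,e(s')^2.\qquad∎$$

### B.2 Intermediate results

The first lemma is the dichotomy. Read $x$ as the motion of the relevant clusters and $h$ as its prediction from distractors. The law $\mathbb Q'$ weights windows by the change in reward, and $\mathbb Q$ imitates that weighting using distractors alone.

**Lemma 1 (Rests cannot be disguised).** Let $(D,\tau)$ be as in Definition 1, and let $1\le p\le k$. Under $\mathbb Q$, let $x\in\{0,1\}^p$ and $h\in[0,1]^p$ satisfy $\mathbb Q(x=0\mid h)\ge\eta$, and put $z=x-h$. Under $\mathbb Q'$, let $x\ne0$ almost surely. Then the following cannot all hold:

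- **(a)** $\big|\mathbb E_{\mathbb Q}\prod_{i\in J}x_i-\mathbb E_{\mathbb Q'}\prod_{i\in J}x_i\big|\le\tau$ whenever $|J|\le D$;
- **(b)** $\big|\mathbb E_{\mathbb Q}\prod_{i\in J}z_i\big|\le\tau$ whenever $|J|=D$;
- **(c)** $\mathbb E_{\mathbb Q}z_i^2\le\mathbb E_{\mathbb Q}x_i$ for all $i$.

*Proof.* Suppose they all hold. Put $N=\sum_ix_i$, $H=\sum_ih_i$ and $Z=N-H$. Unmarked expectations and norms in this proof are under $\mathbb Q$.

*Quadratic case.* Let $\theta=2\eta-1$ and $\nu=\mathbb EN$. Since $N\ge1$ under $\mathbb Q'$, (a) gives $\nu\ge1-\theta/4\ge3/4$. By (b) and (c),
$$\mathbb EZ^2\le\nu+k^2\tau=\nu+\theta/4 .$$

Given $h$, the variable $N$ is nonzero with probability at most $1-\eta$. Cauchy–Schwarz gives $\mathbb E[N\mid h]^2\le(1-\eta)\mathbb E[N^2\mid h]$, which rearranges to
$$\eta\,\mathbb E[N\mid h]^2\le(1-\eta)\operatorname{Var}(N\mid h).$$
Also $\operatorname{Var}(N\mid h)\le\mathbb E[Z^2\mid h]$. Averaging and applying Jensen's inequality yields $\eta\nu^2\le(1-\eta)(\nu+\theta/4)$. Dividing by $\nu$,
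$$\eta(1-\theta/4)\le(1-\eta)(1+\theta/3).$$
This implies $\theta\le\theta/3$, a contradiction.

*General case.* We first show that few clusters move at once. Put $V=\sum_iz_i^2$ and $\Lambda=4D+\sqrt{8DV}$, and let $e_D$ be the elementary symmetric polynomial of degree $D$. By (b),
$$D!\,|\mathbb Ee_D(z)|\le D!\binom kD\tau\le D^D.$$
Taking expectations in Lemma 4 gives
$$\|Z\|_D\le2\big(D+4\|\Lambda\|_D\big)\le10\|\Lambda\|_D .$$

On the event $x=0$ we have $Z=-H$, so $\mathbb EZ^D\ge\eta\,\mathbb EH^D$. Since $D\ge\log_2(1/\eta)$, it follows that $\|H\|_D\le2\|Z\|_D$.

Put $Y=\|N+H\|_D$. Using $N+H=Z+2H$ and $V\le N+H$, we obtain
$$Y\le5\|Z\|_D\le50\big(4D+\sqrt{8DY}\big).$$
This forces $Y\le10^5D$. With $L=2\cdot10^5D$, we conclude that
$$\mathbb E\,(2N/L)^D\le1.\tag{1}$$

Next we compare the two laws. Let $\psi$ be a polynomial of degree at most $D$ with $|\psi|\le1$ on $\{0,\dots,D\}$. Newton's forward difference formula gives $\psi(N)=\sum_{j\le D}\psi_j\binom Nj$ with $|\psi_j|\le2^j$. Since $\binom Nj=\sum_{|J|=j}\prod_{i\in J}x_i$, (a) gives
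$$|\mathbb E_{\mathbb Q}\psi(N)-\mathbb E_{\mathbb Q'}\psi(N)|\le W\tau=\eta/4.\tag{2}$$

Let $P$ be the polynomial of Lemma 5. Inequality (2) applies to both $(2y/L)^D$ and $P(y)^2$. With (1), the first choice gives $\mathbb E_{\mathbb Q'}(2N/L)^D\le2$. Because $N\ge1$ under $\mathbb Q'$, Lemma 5 then gives
$$\mathbb E_{\mathbb Q'}P(N)^2\le3(2\eta/5)^2<\eta/2.$$
But $P(0)=1$, so $\mathbb E_{\mathbb Q}P(N)^2\ge\eta$. This contradicts (2). ∎

We now analyze one phase. Call its starting configuration *pure* if $U\subseteq\rho$ and every cluster lies inside $\rho$ or inside $\rho_c$. Clusters inside $\rho$ are *relevant*. Call the phase *accurate* if every estimate is within $\zeta$ of the corresponding population mean, taken with $G$ in place of $\hat G$. Put $\bar g=\mathbb E[Ig]$.

**Lemma 2 (Reweighting).** Suppose the phase is accurate and $\bar g\ge\kappa$. Then Step 2 meets its stopping condition, and $\bar w=\mathbb E[Iw]$ lies in $[6\bar g/7,\,8\bar g/7]$. The laws
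$$d\mathbb Q=\frac{Iw}{\bar w}\,d\mathbb P,\qquad d\mathbb Q'=\frac{Ig}{\bar g}\,d\mathbb P$$
satisfy $|\mathbb E_{\mathbb Q}c[J]-\mathbb E_{\mathbb Q'}c[J]|\le\tau$ for all $|J|\le D$.

*Proof.* Let $v_J=\mathbb E[I(g-w)c[J]]$. We have $\zeta\le\tau\bar g/100$ and $0.99\bar g\le\hat g\le1.01\bar g$. Consider the potential
$$\Phi(\phi)=\mathbb E\big[I\,(\log(1+e^\phi)-g\phi)\big].$$
It is nonnegative because $0\le g\le1$. Its initial value is at most $\kappa+\bar g\log(1/\kappa)\le\bar g\log(e/\kappa)$. For $|u|\le1$,
$$\log(1+e^{\phi+u})-\log(1+e^\phi)=\log\big(1+w(e^u-1)\big)\le w(u+u^2).$$

Suppose an update uses $J$, and put $v=|\hat v_J|$. Then $v\ge0.12\,\tau\bar g$, so $\zeta\le v/12$ and $\operatorname{sign}(\hat v_J)v_J\ge0.9v$. Since $J$ is a maximizer,
$$\mathbb E[Iw]=\bar g-v_\emptyset\le\bar g+1.1v\le10v/\tau.$$
The update therefore lowers $\Phi$ by at least
$$\frac{\tau}{25}\,0.9v-\frac{\tau^2}{625}\,\frac{10v}{\tau}=\frac{\tau v}{50}\ge\frac{\tau^2\bar g}{500}.$$
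Hence there are fewer than $M_1$ updates.

At termination, all $|v_J|\le\tau\hat g/8+\zeta\le\tau\bar g/7$. The empty family gives the bound on $\bar w$. The last claim follows from
$$\bar g\,\big(\mathbb E_{\mathbb Q'}c[J]-\mathbb E_{\mathbb Q}c[J]\big)=v_J-v_\emptyset\,\mathbb E_{\mathbb Q}c[J].\qquad∎$$

**Lemma 3 (A useful link exists).** In every phase, the link graph has maximum degree at most $B$. Suppose the configuration is pure, the phase is accurate and $\bar g\ge\kappa$. Then some link joins a relevant cluster to $\star$ or to another relevant cluster.

*Proof.* The vertex $\star$ has at most $DM_1$ links. A round of Step 3 multiplies the largest list size by at most $D$. Because the chosen families are disjoint, it also multiplies the number of lists containing any given cluster by at most $D$. This proves the degree bound.

By induction, $h_K$ is a function of the variables $c_{K'}$ with $K'\in\mathcal L(K)\setminus\{K\}$. Indeed, an update of $h_K$ uses only residuals of clusters whose lists do not contain $K$.

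Now assume the hypotheses, and suppose there is no useful link. Since $\bar g>0$, Proposition 1 shows that $U\ne\rho$. So there are $p$ relevant clusters, with $1\le p\le k$. Let $x$ be the vector of their motion indicators, and take $\mathbb Q,\mathbb Q'$ from Lemma 2. Under $\mathbb Q'$ we have $c_U=0$ and $c_\rho=1$, so $x\ne0$.

The weight $w$ and, in every round, the predictors of the relevant clusters are functions of $c^{\rho_c}$. Since $c_\rho=0$ implies $I=1$,
$$\mathbb Q(x=0\mid c^{\rho_c})=\frac{\mathbb P(c_\rho=0\mid c^{\rho_c})}{\mathbb P(I=1\mid c^{\rho_c})}\ge\eta .$$
Thus the setting of Lemma 1 holds in every round, and Lemma 2 gives condition (a).

For an active family $J$, accuracy and Lemma 2 give
$$\operatorname{sign}(\hat u_J)\,\mathbb E_{\mathbb Q}z[J]\ge\frac{\tau\hat g/2-\zeta}{\bar w}\ge\frac\tau3 .$$
Clipping cannot increase $|c_K-h_K|$, and all residuals lie in $[-1,1]$. So each update of $K$ lowers $\mathbb E_{\mathbb Q}z_K^2$ by at least $2\tau^2/9-\tau^2/9=\tau^2/9$. Its initial value is $\mathbb E_{\mathbb Q}c_K\le1$. This gives condition (c). It also shows that the relevant clusters receive at most $9k/\tau^2<M_2$ updates in total.

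In some round, therefore, no relevant cluster is updated. By maximality, no family of relevant clusters is active in that round. Every such family meets the list condition, because there is no useful link. Hence every family $J$ of $D$ relevant clusters satisfies
$$|\mathbb E_{\mathbb Q}z[J]|\le\frac{\tau\hat g/2+\zeta}{\bar w}\le\tau .$$
This is condition (b), and Lemma 1 gives a contradiction. ∎

### B.3 Proofs of main results

**Proof of Theorem 1.** Consider idealized runs, in which any empirical mean farther than $\zeta/2$ from its expectation is replaced by that expectation. Fix the data.

Since $\sigma^2\in[0,1/4]$, a run draws $|\hat\sigma^2-\sigma^2|\le\zeta/4$ with probability at least $\zeta$. In that case $|\hat G-G|\le\zeta/2$, and all its phases are accurate.

The initial configuration is pure. If a pure configuration has $\bar g<\kappa$, its recorded set $U$ is as required. Otherwise Lemma 3 supplies a useful link. At most $(k+1)B$ links touch $\star$ or a relevant cluster. The probability that the useful link is the only one of these kept is at least
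$$\frac1{(k+1)B}\Big(1-\frac1{(k+1)B}\Big)^{(k+1)B-1}\ge\frac1{6kB}.$$
On that event the next configuration is pure and has one fewer relevant cluster. When none remain, $U=\rho$ and $\bar g=0$.

Each idealized run therefore succeeds with probability at least $\zeta(6kB)^{-k}$. The runs are independent given the data, so all $M$ fail with probability at most $\delta/3$.

There are at most $k(1+M_1+M_2)$ batches and at most
$$Q=Mk(1+M_1+M_2)(d+1)^D$$
estimates. Each averaged function is bounded by $2$ in absolute value and is determined by the coins and earlier batches. By Hoeffding's inequality, batches of size $O(\zeta^{-2}\log(Q/\delta))$ make the real and idealized runs coincide with probability at least $1-\delta/3$.

We have $D=O(1/\tau)$ and
$$\log M\le\operatorname{poly}(k,1/\tau,1/\kappa)+\log\log(3/\delta),$$
which gives the sample bound. Since $\log^k(e/\kappa)\le e\,k!/\kappa$, we also have
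$$M\le e^{\operatorname{poly}(k,1/\tau)}\kappa^{-2}\log(3/\delta).$$
On a new window, the weight and all residuals are computed by replaying the updates, at cost $d\cdot\operatorname{poly}(D,M_1,M_2)$. Each of the at most $(d+1)^D$ products then costs $O(D)$. This gives the time bound. The final claim follows from Proposition 1. ∎

**Proof of Theorem 2.** There are at most $(d+1)^k$ sets of size at most $k$. For each, the regression functions are $[0,1]$-valued tables with at most $S$ entries. Discretize the entries and apply Hoeffding's inequality. With
$$O\big(\Delta^{-2}\,[\,S\log(1/\Delta)+k\log(d+1)+\log(1/\delta)\,]\big)$$
windows, all $|\hat{\mathcal E}(U)-\mathcal E(U)|\le\Delta/8$ with probability at least $1-\delta/3$.

Suppose this holds and $\rho$ was recorded. By Proposition 2, the recorded sets within $\Delta/2$ of the minimum are exactly those containing $\rho$. So $\hat\rho=\rho$. Together with Theorem 1 and $1/\eta\le1/\tau$, this gives the recovery probability and the resource bounds.

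The rest is the standard analysis of fitted-Q-iteration (see Xie and Jiang, 2020). Condition on $\hat\rho=\rho$. Let $\mathcal T$ be the Bellman optimality operator, and put $\xi_t=\hat q_t-\mathcal T\hat q_{t+1}$.

By Assumption 1, the regression targets in each cell are unbiased for $\mathcal T\hat q_{t+1}$, and they lie in $[0,T]$. A cell with $j$ observations has mean squared error at most $2T^2/(j+1)$. If the cell has mass $\mu>0$, then $\mathbb E[1/(j+1)]\le1/(n_0\mu)$. Summing over cells,
$$\mathbb E\|\xi_t\|_{\mu_t}^2\le2T^2S/n_0.$$

For any policy $\pi$, telescoping gives
$$\sum_t\mathbb E^\pi\xi_t\le\mathbb E\max_a\hat q_1(s_1^\rho,a)-V^\pi,$$
with equality for $\hat\pi$. Apply this to $\hat\pi$ and to a sparse optimal policy. Then
$$V^*-V^{\hat\pi}\le2\sqrt C\sum_t\|\xi_t\|_{\mu_t}.$$
The expectation of the right side is at most $2T^2\sqrt{2CS/n_0}\le\varepsilon$. ∎

**Proof of Theorem 3.** A redraw leaves the relevant block unchanged with probability $2^{-m}$. It changes only a given relevant coordinate $j$ with the same probability, and $j$ is pivotal for $f$ with probability at least $2^{-m}$. This gives the stated values of $\eta$ and $\beta$. Assumption 1 is immediate, as is Assumption 2 for $\lambda\in\{0,1\}$. The simulation claim follows from the definition of the process. Each wrong first action costs $1$ in total reward, which proves part 1.

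For part 2 we use the orthogonality argument of Blum et al. (1994). Reveal the repetition coin to the learner, and put $y_t=a_t(2r_t-1)$. Let $\mathbb P_0$ be the law in which each newly drawn state receives an independent uniform label $y_t$, and a repeated state keeps its label.

For the parity $\chi_\rho$, the likelihood ratio $\ell_\rho$ with respect to $\mathbb P_0$ is the product of $1+y_t\chi_\rho(s_t)$ over the newly drawn states. Hence $\mathbb E_0[\ell_\rho\ell_{\rho'}]=1$ for $\rho\ne\rho'$, and $\mathbb E_0\ell_\rho^2\le4$. The functions $\ell_\rho-1$ are thus orthogonal, with squared norms at most $3$.

By Bessel's inequality, answering a query $\psi$ by $\mathbb E_0\psi$ is valid for all but at most $3/\zeta^2$ sets $\rho$. Let the oracle give this answer whenever it is valid, and fix the algorithm's coins. For all but $3Q/\zeta^2$ sets, the algorithm then produces the same output. A fixed list contains at most $L$ sets. The mean first action of a $1/8$-optimal policy has correlation at least $1/2$ with $\chi_\rho$. By Parseval's identity, a fixed policy achieves this for at most four sets. ∎

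### B.4 Technical results

**Lemma 4.** Let $D\ge2$ be even and $z\in[-1,1]^p$. Put $Z=\sum_iz_i$, $V=\sum_iz_i^2$ and $\Lambda=4D+\sqrt{8DV}$. Then
$$(Z/2)^D\le D!\,e_D(z)+(4\Lambda)^D .$$

*Proof.* First suppose $|Z|\ge\Lambda$. Since $D$ is even, we may assume $Z>0$. Newton's identities read
$$je_j=Ze_{j-1}+\sum_{i=2}^j(-1)^{i-1}\Big(\sum_lz_l^i\Big)e_{j-i},$$
and each power sum with $i\ge2$ is at most $V$ in absolute value.

We claim that $e_j\ge\frac Z{2j}e_{j-1}>0$ for $1\le j\le D$. If this holds for smaller indices, then $0<e_{j-i}\le(2D/Z)^{i-1}e_{j-1}$. Since $Z\ge4D$ and $Z^2\ge8DV$, the sum over $i$ is at most
$$\frac{4DV}{Z}\,e_{j-1}\le\frac Z2\,e_{j-1}$$
in absolute value. The claim follows, and it gives $D!\,e_D\ge(Z/2)^D$.

Now suppose $|Z|<\Lambda$. For complex $u$, we have $|1+uz_i|^2\le\exp(2z_i\operatorname{Re}u+|u|^2z_i^2)$. On the circle $|u|=D/\Lambda$, therefore,
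$$\prod_i|1+uz_i|\le\exp\big(|u||Z|+|u|^2V/2\big)\le e^{17D/16}\le3^D .$$
Cauchy's estimate for the coefficient of $u^D$ gives $D!\,|e_D|\le(3\Lambda)^D$. Finally, $(\Lambda/2)^D+(3\Lambda)^D\le(4\Lambda)^D$. ∎

**Lemma 5.** There is an absolute integer $b\ge1$ with the following property. Let $\ell=\lceil\log(5/\eta)\rceil$, $D=4b\ell$ and $L=2\cdot10^5D$. Some polynomial $P$ of degree at most $D/2$ satisfies $P(0)=1$ and
$$|P(y)|\le\frac{2\eta}5\max\{1,(2y/L)^{D/2}\}\qquad\text{for all integers }y\ge1 .$$

*Proof.* Put $A=8\cdot10^5$ and $m=b\ell$, so that $L=Am$. Choose $b$ with $\sqrt{b/A}\ge1+\log(eAb)$. With $\mathsf T_m$ the Chebyshev polynomial of degree $m$, define
$$P(y)=\prod_{i=1}^\ell\Big(1-\frac yi\Big)\cdot\frac{\mathsf T_m\big(1+(\ell-y)/L\big)}{\mathsf T_m(1+\ell/L)} .$$
Its degree is $\ell+m\le D/2$. It equals $1$ at $0$ and vanishes at $1,\dots,\ell$.

Since $\ell/L\le1/4$, the denominator is at least
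$$\tfrac12\big(1+\sqrt{2\ell/L}\big)^m\ge\tfrac12e^{m\sqrt{\ell/L}}=\tfrac12e^{\ell\sqrt{b/A}} .$$
For an integer $y>\ell$, the product over $i$ has absolute value
$$\binom{y-1}\ell\le(eAb)^\ell\max\{1,y/L\}^\ell.$$
The Chebyshev numerator is at most $1$ in absolute value for $\ell<y\le L$, and at most $(2y/L)^m$ for $y>L$. Combining these bounds,
$$|P(y)|\le2e^{-\ell}\max\{1,(2y/L)^{D/2}\},$$
and $2e^{-\ell}\le2\eta/5$. ∎
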